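\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{hyp}{Assumption (H)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\title[A first-order proof of the $\alpha$-potential theorem]{Distributed games with jumps: a first-order proof of the $\alpha$-potential theorem}
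\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guo, Li and Zhang showed that a distributed game with drift-controlled jump diffusions, whose costs have bounded second derivatives, has an $\alpha$-potential function given by a finite-dimensional control objective, and they bounded $\alpha$ explicitly. We give a short, self-contained proof of this theorem, with the same function and the same bound. We apply the fundamental theorem of calculus to one player's cost and subtract the potential. The derivative in that player's own control cancels, and the mean value inequality bounds what remains. No second variation is needed.

For every number of players $N\ge2$, we also exhibit a game in which no choice of potential improves the bound. For crowd motion games with bounded controls on graphs of bounded degree, with polynomially decaying asymmetry, we remove a factor $\ln\ln N$ from their estimate of $\alpha$.
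\end{abstract}

\maketitle

\section{Introduction}

\subsection*{A crowd motion example and the $\alpha$-potential theorem.}
Suppose that $N$ pedestrians cross a square. Pedestrian $i$ uses a control $u_i$ to steer the drift of her position $X_i$, which is also disturbed by Brownian noise and by jumps. She pays
\begin{equation}\label{eq:crowd}
J_i(\bu)=\E\bigg[\int_0^T\Big(\ell_i(u_{i,t})+\frac1{N-1}\sum_{j\ne i}q_{ij}K(X_{i,t}-X_{j,t})\Big)\dd t+g_i(X_{i,T})\bigg].
\end{equation}
The others influence what she pays, but not how she moves. Guo, Li and Zhang \cite{GLZ2} call games with this feature \emph{distributed}.

When $K$ is even and $q_{ij}=q_{ji}$, this is a potential game in the sense of Monderer and Shapley \cite{MS}: a single function $\Phi$ records the change in cost caused by any unilateral deviation. Without symmetry, one asks that $\Phi$ record these changes up to an error $\alpha$ \cite{GLMSW,GLZ1}; see also \cite{COP} for near-potential games. A minimizer of $\Phi$ is then an $\alpha$-Nash equilibrium.

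The main theorem of \cite{GLZ2}, Theorem 3.1 there, concerns the line integral
\begin{equation}\label{eq:Phi}
\Phi(\bu)=\sum_{j=1}^N\int_0^1\frac{\delta J_j}{\delta u_j}(r\bu;u_j)\dd r .
\end{equation}
It identifies $\Phi$ with the objective of a finite-dimensional control problem, and it bounds $\alpha$ through the mixed derivatives of the differences between the players' cost functions. The proof computes the second-order linear derivatives of the $J_i$. It then invokes a general criterion \cite[Theorem 2.5]{GLZ1}, which controls $\alpha$ by the asymmetry of these derivatives.

Several related bounds are available. Rokade et al.\ \cite{RJPKT} specialize the proof of that criterion to static games with $C^2$ payoffs. Di et al.\ \cite{DHWZ} treat bounded pairwise kernels by symmetrizing the weights. The closest result is due to Guo, Wang and Zhang \cite[Theorem 2.1]{GWZ}, who also assume $C^2$ costs and integrate from the origin of the state--action space. Their construction allows nonlinear diffusions and needs no auxiliary state. It produces a different function, and its bound involves the norms of the states, hence the initial conditions and the noise. Its statement therefore does not contain the theorem considered here.

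\subsection*{Our approach and results.}
We compare $\Phi$ with $J_i$ directly. The increment $J_i(\bu)-J_i(\bzero)$ is a line integral along the same segment as \eqref{eq:Phi}, and the two integrals have the same $i$-th term. Hence
\begin{equation}\label{eq:key}
J_i(\bu)-\Phi(\bu)=J_i(\bzero)+\sum_{j\ne i}\int_0^1\frac{\delta (J_i-J_j)}{\delta u_j}(r\bu;u_j)\dd r .
\end{equation}
On the right, $u_i$ appears only in the point at which a gradient is evaluated. A Lipschitz estimate for that gradient therefore bounds $\alpha$.

\begin{itemize}
\item We prove \cite[Theorem 3.1]{GLZ2} in full, under its original assumptions (Theorem \ref{thm:main}). The proof never differentiates $\Phi$, takes no second variation, and quotes no result on potential games.
\item For each $N\ge2$, we give a game in which the bound is the least possible value of $\alpha$ (Proposition \ref{prop:sharp}).
\item For the game \eqref{eq:crowd} with smooth costs, an even kernel and bounded controls, we recover the rates of \cite[Corollary 6.1]{GLZ2} on graphs of bounded degree by counting vertices. Under power-law decay with exponent $\beta$, the rate improves from $\ln\ln N/(\ln N)^{\beta}$ to $1/(\ln N)^{\beta}$ (Corollary \ref{cor:crowd}).
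\end{itemize}
The HJB characterizations and the portfolio game of \cite{GLZ2} are not revisited.

The ingredients are classical. The integral \eqref{eq:Phi} is the radial primitive from the Poincar\'e lemma. It was used for exact potentials in \cite[Theorem 4.5]{MS} and for approximate ones in \cite{GLZ1}. Identity \eqref{eq:key} is a quantitative form of the observation that $\Phi$ is an exact potential if and only if each $J_i-\Phi$ is independent of $u_i$ \cite{Slade,FMBT}. The splitting \eqref{eq:split} of the state and the estimates \eqref{eq:Ybound} are those of \cite{GLZ2}. Our contribution is the use of \eqref{eq:key} in place of the second-order theory, which we have not seen elsewhere.

\subsection*{Notation.}
We write $[N]=\{1,\dots,N\}$, and $|\cdot|$ for the Euclidean norm. For a matrix-valued function $\phi$, $\|\phi\|_{L^\infty}$ is the supremum of its spectral norm. For a Euclidean space $E$, $\cH^2(E)$ consists of the progressively measurable $E$-valued processes $v$ with $\|v\|^2:=\E\int_0^T|v_t|^2\dd t<\infty$. We use the convention $0\cdot\infty=0$.

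\section{Distributed Games and Approximate Potentials}

This section recalls the model of \cite{GLZ2} and the definitions that enter the theorem.

\subsection{The Model}
Fix $T>0$. A complete probability space carries the following independent objects: a family $(\xi_i)_{i\in[N]}$ of square integrable $\R^d$-valued initial states, an $n$-dimensional Brownian motion $W$, and Poisson random measures $\eta_1,\dots,\eta_m$ on $[0,T]\times\R^p_0$, where $\R^p_0=\R^p\setminus\{0\}$. The compensator of $\eta_l$ is $\nu_l(\mathrm dz)\dd t$, with $\int\min(1,|z|^2)\,\nu_l(\mathrm dz)<\infty$, and $\widetilde\eta_l$ is the compensated measure. We use the augmented filtration generated by these objects.

Player $i$ chooses $u_i$ from a convex set $\cA_i\subset\cH^2(\R^k)$ containing $0$, and $\cA=\prod_i\cA_i$. This covers the setting of \cite{GLZ2}, where $\cA_i$ consists of the processes with values in a convex set $A_i\ni0$. The state of player $i$ is
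\begin{equation}\label{eq:X}
X^{u_i}_{i,t}=\xi_i+\int_0^tb_i(s)u_{i,s}\dd s+\int_0^t\sigma_i(s)\dd W_s+\sum_{l=1}^m\int_0^t\!\!\int_{\R^p_0}\gamma_{il}(s,z)\,\widetilde\eta_l(\mathrm ds,\mathrm dz),
\end{equation}
where $b_i$, $\sigma_i$ and $\gamma_{il}$ take values in $\R^{d\times k}$, $\R^{d\times n}$ and $\R^d$. With $\bX^{\bu}=(X_i^{u_i})_{i\in[N]}$, she minimizes
\begin{equation}\label{eq:J}
J_i(\bu)=\E\bigg[\int_0^Tf_i(t,\bX^{\bu}_t,\bu_t)\dd t+g_i(\bX^{\bu}_T)\bigg].
\end{equation}

\begin{hyp}
All coefficients are measurable, and for all $i$ and $l$:
\begin{enumerate}
\item $b_i$ and $\sigma_i$ are square integrable, and $|\gamma_{il}(t,z)|/\min(1,|z|)$ is bounded.
\item The functions $f_i(t,\cdot,\cdot):\R^{dN}\times\R^{kN}\to\R$ and $g_i:\R^{dN}\to\R$ are $C^2$, with second derivatives bounded uniformly in $(t,x,a)$. Both $f_i(t,0,0)$ and $\partial_{(x,a)}f_i(t,0,0)$ are bounded in $t$.
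\end{enumerate}
\end{hyp}

The control enters \eqref{eq:X} additively, so
\begin{equation}\label{eq:split}
\bX^{\bu}=\bX^{\bzero}+\bY^{\bu},\qquad \bY^{\bu}=(Y_i^{u_i})_{i\in[N]},\qquad Y^{u_i}_{i,t}=\int_0^tb_i(s)u_{i,s}\dd s .
\end{equation}
By It\^o's isometry, $\sup_t\E|\bX^{\bzero}_t|^2<\infty$; this is all we need to know about the noise. Put $B_i=(\int_0^T|b_i(t)|^2\dd t)^{1/2}$. The Cauchy--Schwarz inequality gives $|Y^v_{i,t}|^2\le B_i^2\int_0^T|v_s|^2\dd s$, and hence
\begin{equation}\label{eq:Ybound}
\|Y_i^v\|\le T^{1/2}B_i\|v\|,\qquad \E\big[|Y^v_{i,T}|^2\big]^{1/2}\le B_i\|v\|,\qquad v\in\cH^2(\R^k).
\end{equation}
Under (H), the costs grow at most quadratically and their gradients at most linearly, uniformly in $t$. In particular, $J_i$ is finite on all of $\cH^2(\R^{kN})$.

\subsection{$\alpha$-potential functions and linear derivatives}

\begin{definition}
A map $\Psi:\cA\to\R$ is an \emph{$\alpha$-potential function} if
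\[
\big|J_i(\bu')-J_i(\bu)-\big(\Psi(\bu')-\Psi(\bu)\big)\big|\le\alpha
\]
for all $i\in[N]$ and all $\bu,\bu'\in\cA$ that differ only in the $i$-th component.
\end{definition}

If $\Psi(\bu)\le\inf_{\cA}\Psi+\varepsilon$, the definition gives $J_i(\bu)\le J_i(\bu')+\alpha+\varepsilon$ for every deviation $\bu'$ of player $i$. That is, $\bu$ is an $(\alpha+\varepsilon)$-Nash equilibrium.

A \emph{linear derivative} of $J_i$ in $\cA_j$ is a map $\frac{\delta J_i}{\delta u_j}(\bu;v_j)$, linear in $v_j$, that equals the one-sided derivative of $J_i$ at $\bu\in\cA$ in each direction $v_j=u_j'-u_j$ with $u_j'\in\cA_j$. We define $\Phi$ by \eqref{eq:Phi}. This is unambiguous, because $(1-r)u_j$ is such a direction at $r\bu$.

\section{The $\alpha$-Potential Theorem from First Derivatives}

This section proves the theorem and then shows that its constant is optimal. The only preparation is a standard differentiation under the integral sign.

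\begin{lemma}\label{lem:chain}
Suppose (H) holds. For all $i,j\in[N]$, a linear derivative of $J_i$ in $\cA_j$ is given by
\begin{equation}\label{eq:D}
\frac{\delta J_i}{\delta u_j}(\bu;v_j)=\E\bigg[\int_0^T\binom{Y^{v_j}_{j,t}}{v_{j,t}}^{\!\top}\binom{\partial_{x_j}f_i}{\partial_{a_j}f_i}(t,\bX^{\bu}_t,\bu_t)\dd t+(Y^{v_j}_{j,T})^\top\partial_{x_j}g_i(\bX^{\bu}_T)\bigg].
\end{equation}
Moreover, for all $\bu,\bv\in\cH^2(\R^{kN})$,
\begin{equation}\label{eq:chain}
\frac{\mathrm d}{\mathrm dr}J_i(\bu+r\bv)=\sum_{j=1}^N\frac{\delta J_i}{\delta u_j}(\bu+r\bv;v_j),
\end{equation}
and each summand is continuous in $r\in\R$.
\end{lemma}

\begin{proof}
By \eqref{eq:split}, $\bX^{\bu+r\bv}=\bX^{\bu}+r\bY^{\bv}$. Differentiating the integrands of $J_i(\bu+r\bv)$ in $r$ therefore gives the integrands on the right of \eqref{eq:chain}. These are continuous in $r$. For bounded $r$, they are dominated by constant multiples of the integrable functions
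\[
1+|\bX^{\bu}_t|^2+|\bu_t|^2+|\bY^{\bv}_t|^2+|\bv_t|^2\qquad\text{and}\qquad1+|\bX^{\bu}_T|^2+|\bY^{\bv}_T|^2 .
\]
Dominated convergence yields \eqref{eq:chain} and the continuity. The first assertion is the case in which $v_j$ is the only nonzero component of $\bv$.
\end{proof}

To state the theorem, let $U_i=\sup_{u_i\in\cA_i}\|u_i\|$. For $i\ne j$, set $\Delta^f_{i,j}=f_i-f_j$, $\Delta^g_{i,j}=g_i-g_j$ and
\begin{equation}\label{eq:L}
\begin{aligned}
L_{ij}={}&TB_iB_j\|\partial^2_{x_ix_j}\Delta^f_{i,j}\|_{L^\infty}+T^{1/2}B_j\|\partial^2_{a_ix_j}\Delta^f_{i,j}\|_{L^\infty}\\
&+T^{1/2}B_i\|\partial^2_{x_ia_j}\Delta^f_{i,j}\|_{L^\infty}+\|\partial^2_{a_ia_j}\Delta^f_{i,j}\|_{L^\infty}+B_iB_j\|\partial^2_{x_ix_j}\Delta^g_{i,j}\|_{L^\infty}.
\end{aligned}
\end{equation}

\begin{theorem}[{\cite[Theorem 3.1]{GLZ2}}]\label{thm:main}
Suppose (H) holds. Then the function $\Phi$ in \eqref{eq:Phi} satisfies
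\begin{equation}\label{eq:rep}
\Phi(\bu)=\E\bigg[\int_0^TF(t,\bX^{\bu}_t,\bY^{\bu}_t,\bu_t)\dd t+G(\bX^{\bu}_T,\bY^{\bu}_T)\bigg],\qquad\bu\in\cA,
\end{equation}
where
\begin{align*}
F(t,x,y,a)&=\sum_{j=1}^N\int_0^1\binom{y_j}{a_j}^{\!\top}\binom{\partial_{x_j}f_j}{\partial_{a_j}f_j}\big(t,x-(1-r)y,ra\big)\dd r,\\
G(x,y)&=\sum_{j=1}^N\int_0^1y_j^\top\partial_{x_j}g_j\big(x-(1-r)y\big)\dd r .
\end{align*}
Furthermore, $\Phi$ is an $\alpha$-potential function with
\begin{equation}\label{eq:alpha}
\alpha\le\max_{i\in[N]}\sum_{j\ne i}U_iU_jL_{ij}.
\end{equation}
\end{theorem}

\begin{proof}
Insert \eqref{eq:D} into \eqref{eq:Phi}, and note that $\bX^{r\bu}=\bX^{\bu}-(1-r)\bY^{\bu}$ by \eqref{eq:split}. Fubini's theorem, which applies by the domination in Lemma \ref{lem:chain}, gives \eqref{eq:rep}.

Next fix $i$. By \eqref{eq:chain} and the fundamental theorem of calculus,
\[
J_i(\bu)=J_i(\bzero)+\sum_{j=1}^N\int_0^1\frac{\delta J_i}{\delta u_j}(r\bu;u_j)\dd r .
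\]
When we subtract \eqref{eq:Phi}, the term $j=i$ cancels and we obtain \eqref{eq:key}.

Now let $\bu,\bu'\in\cA$ differ only in the $i$-th component, and put $w=u_i'-u_i$. Fix $j\ne i$ and $r\in[0,1]$. The $j$-th integrand in \eqref{eq:key} is \eqref{eq:D} with $(\Delta^f_{i,j},\Delta^g_{i,j})$ in place of $(f_i,g_i)$, and its direction $u_j$ is the same for $\bu$ and $\bu'$. The points $(\bX^{r\bu'}_t,r\bu'_t)$ and $(\bX^{r\bu}_t,r\bu_t)$ differ only in the variables $(x_i,a_i)$, by $r(Y^w_{i,t},w_t)$. By the mean value inequality, the gradients $\partial_{x_j}\Delta^f_{i,j}$, $\partial_{a_j}\Delta^f_{i,j}$ and $\partial_{x_j}\Delta^g_{i,j}$ thus change by at most
\begin{gather*}
r\|\partial^2_{x_ix_j}\Delta^f_{i,j}\|_{L^\infty}|Y^w_{i,t}|+r\|\partial^2_{a_ix_j}\Delta^f_{i,j}\|_{L^\infty}|w_t|,\\
r\|\partial^2_{x_ia_j}\Delta^f_{i,j}\|_{L^\infty}|Y^w_{i,t}|+r\|\partial^2_{a_ia_j}\Delta^f_{i,j}\|_{L^\infty}|w_t|,\\
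r\|\partial^2_{x_ix_j}\Delta^g_{i,j}\|_{L^\infty}|Y^w_{i,T}|,
\end{gather*}
respectively. In \eqref{eq:D} these gradients are paired with $Y^{u_j}_{j,t}$, $u_{j,t}$ and $Y^{u_j}_{j,T}$. The Cauchy--Schwarz inequality and \eqref{eq:Ybound} turn the five resulting products into the five terms of \eqref{eq:L}, in the same order:
\[
\bigg|\frac{\delta(J_i-J_j)}{\delta u_j}(r\bu';u_j)-\frac{\delta(J_i-J_j)}{\delta u_j}(r\bu;u_j)\bigg|\le rL_{ij}\|w\|\,\|u_j\| .
\]
Integrating over $r$ and summing over $j\ne i$ in \eqref{eq:key}, we get
\begin{equation}\label{eq:local}
\big|(J_i-\Phi)(\bu')-(J_i-\Phi)(\bu)\big|\le\frac12\|u_i'-u_i\|\sum_{j\ne i}L_{ij}\|u_j\| .
\end{equation}
Since $\|u_i'-u_i\|\le2U_i$ and $\|u_j\|\le U_j$, this proves \eqref{eq:alpha}.
\end{proof}

Estimate \eqref{eq:local} is proportional to the size of the deviation, so it remains informative when the control sets are unbounded. Estimates of this form, for other potentials or other classes of games, appear in \cite[Theorem 2.1]{GWZ} and \cite[Corollary 1]{RJPKT}.

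\begin{remark}
Second derivatives served only as growth and Lipschitz constants. Suppose that $f_i(t,\cdot,\cdot)$ and $g_i$ are merely $C^1$, that $f_i(\cdot,0,0)$ is bounded, and that the gradients grow at most linearly, uniformly in $t$. The proof is then unchanged, provided that the five norms in \eqref{eq:L} are replaced by the corresponding Lipschitz constants, assumed finite. For example, $\|\partial^2_{a_ix_j}\Delta^f_{i,j}\|_{L^\infty}$ becomes the uniform Lipschitz constant of $\partial_{x_j}\Delta^f_{i,j}$ in $a_i$.
\end{remark}

The next proposition shows that the right side of \eqref{eq:alpha} cannot be multiplied by a constant less than one, even if $\Phi$ is replaced by another function. The argument is the closed-path test of \cite[Theorem 2.8]{MS}.

\begin{prop}\label{prop:sharp}
For each $N\ge2$, there is a game satisfying (H) for which the right side of \eqref{eq:alpha} equals $N-1$, and which has no $\alpha$-potential function with $\alpha<N-1$.
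\end{prop}

\begin{proof}
Take $T=d=k=1$, let $\cA_i$ consist of the $[-1,1]$-valued controls, and let $b_i$, $\sigma_i$, $\gamma_{il}$ and $g_i$ vanish. Set
\[
f_i(t,x,a)=\frac{a_i}2\Big(\sum_{j>i}a_j-\sum_{j<i}a_j\Big).
\]
Then $U_i=1$ and $L_{ij}=1$ for all $i\ne j$.

Start from the constant profile $(1,\dots,1)$. Let players $1,\dots,N$ reverse the signs of their controls in turn, and then do so a second time. Just before player $i$ moves, $u_j=u_i$ for $j>i$ and $u_j=-u_i$ for $j<i$. Her move thus lowers $J_i$ from $(N-1)/2$ to $-(N-1)/2$, and lowers any $\alpha$-potential function by at least $N-1-\alpha$. After $2N$ moves we are back at the initial profile, so $\alpha\ge N-1$.
\end{proof}

\section{Application to Crowd Motion on Networks}

This section returns to the game \eqref{eq:crowd}, with $N\ge2$ and dynamics \eqref{eq:X} satisfying part (1) of (H). We assume that $\ell_i$, $K$ and $g_i$ are $C^2$ with bounded second derivatives, that $K$ is even, and that $U_i\le U<\infty$ for all $i$. Write $B=\max_iB_i$ and $\kappa=\|\partial^2_{xx}K\|_{L^\infty}$.

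The only term of $f_i-f_j$ that involves both players $i$ and $j$ is $\frac{q_{ij}-q_{ji}}{N-1}K(x_i-x_j)$, and $g_i-g_j$ has no such term. Theorem \ref{thm:main} therefore gives the bound of \cite[Theorem 6.1]{GLZ2}:
\[
\alpha\le\kappa TB^2U^2\zeta_N,\qquad\zeta_N:=\frac1{N-1}\max_{i\in[N]}\sum_{j\ne i}|q_{ij}-q_{ji}| .
\]
In particular, $\alpha=0$ for symmetric weights. For asymmetric weights, place the players on an undirected graph whose degrees are at most $D\ge2$. Let $c(i,j)$ be the graph distance, with $c(i,j)=\infty$ between different components.

\begin{corollary}\label{cor:crowd}
In the setting above, let $D$, $C>0$, $\rho\in(0,1)$ and $\beta>0$ be independent of $N$.
\begin{enumerate}
\item[(a)] If $|q_{ij}-q_{ji}|\le C\rho^{c(i,j)}$ for all $i\ne j$, then, with $\theta=\ln(1/\rho)/\ln D$,
\[
\zeta_N=\begin{cases}\cO(N^{-\theta}),&\rho D>1,\\ \cO(N^{-1}\ln N),&\rho D=1,\\ \cO(N^{-1}),&\rho D<1.\end{cases}
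\]
\item[(b)] If $|q_{ij}-q_{ji}|\le Cc(i,j)^{-\beta}$ for all $i\ne j$, then $\zeta_N=\cO\big((\ln N)^{-\beta}\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $i$. At most $D$ players lie at distance $1$ from $i$, and at most $D(D-1)^{h-1}\le D^h-D^{h-1}$ lie at distance $h\ge2$. So at most $D^h$ other players lie within distance $h$. If $c_1\le\dots\le c_{N-1}$ are the distances from $i$ to the other players, it follows that $c_l\ge\max(1,\log_Dl)$.

In case (a), $\rho^{c_l}\le l^{-\theta}$, and hence $\zeta_N\le\frac C{N-1}\sum_{l=1}^{N-1}l^{-\theta}$. The three regimes correspond to $\theta<1$, $\theta=1$ and $\theta>1$.

In case (b), use $c_l\ge1$ for $l\le\sqrt N$, and $c_l\ge\ln N/(2\ln D)$ for $l>\sqrt N$. This gives
\[
\zeta_N\le C\bigg(\frac{\sqrt N}{N-1}+\Big(\frac{2\ln D}{\ln N}\Big)^{\beta}\bigg).\qedhere
\]
\end{proof}

\end{document}
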